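\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[skip=5pt, indent=10pt]{parskip}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\Exp}{\mathsf{Exp}}
\newcommand{\Log}{\mathsf{Log}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
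\newcommand{\cV}{\mathcal V}
\newcommand{\sdata}{\sigma_{\mathrm{data}}}
\newcommand{\smin}{\sigma_{\mathrm{min}}}
\newcommand{\myendproof}{\hfill$\square$}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{As}[Th]{Assumption}

\title{A Short Proof that One-Step Flow-Based Models\\ Escape the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A flow map turns noise into data in a single step, and self-distillation learns such a map from samples.
Yakovlev recently proved that the excess risk of this method is $\tilde\cO(n^{-2\beta/(5\beta+2d)})$ when the data are a $\beta$-smooth image of a $d$-dimensional cube plus Gaussian noise.
His proof combines a theory of simultaneous score approximation, a global error analysis of Heun's method, and a covering argument for the resulting trajectories.
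We give a short, self-contained proof that needs none of these.
Gauss quadrature turns the target into a finite mixture, a five-layer network approximates the posterior mean of that mixture, and the consistency penalty is bounded locally in time for a single candidate.
For the same family of estimators, the argument also gives the faster rate $\tilde\cO(n^{-2\beta/(3\beta+d)})$ and an excess risk that is polynomial in the inverse noise level.
\end{abstract}

\section{Introduction}

A flow-based generative model \citep{lipman2023, albergo2025} draws a sample by integrating a learned velocity field, which takes many network evaluations.
Consistency models \citep{song2023} and their descendants learn the solution map of the differential equation instead.
In the self-distillation method of \cite{boffi2025}, the velocity and the map are trained together: the velocity is fitted to the data, and a penalty forces the map to follow it.

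The first rates for one-step generators either deteriorated with the ambient dimension $D$ or required the data to lie near a linear subspace; see \cite{ding2024} and the overview in \cite{yakovlev2026}.
The latter paper treats data generated by a $\beta$-H\"older map on $[0,1]^d$ and corrupted by Gaussian noise of level at least $\smin$.
Its main result \citep[Theorem 3.7]{yakovlev2026} bounds the excess self-distillation risk by $\tilde\cO(n^{-2\beta/(5\beta+2d)})$, with a prefactor that is polynomial in $D$ and exponential in $\smin^{-4}$.

The only proof we know of is the original one, and it has three demanding parts.
The networks come from the simultaneous approximation of a score and its derivatives \citep{yp2025c}, which in turn rests on a library of GELU constructions \citep{yp2025b}.
The penalty is controlled by comparing the Heun iterates with the exact flow to second order.
Finally, the entire loss is covered by a net, which requires a perturbation analysis of the iterates.
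This prompts the following question.

\begin{quote}
\centering
\textit{Can the same theorem be proved directly, with textbook tools?}
\end{quote}

\noindent
\textbf{Contributions.}\quad
We show that it can, keeping the model, the loss and the class of estimators unchanged.
The proof rests on three observations.
\begin{enumerate}
\item A positive quadrature rule on $[0,1]^d$ reduces the nonlinear part of the velocity to the form $\exp(\log J_l-\log J_0)$, where each $J_l$ is a finite positive sum of exponentials of affine functions.
One hidden layer approximates $\exp$ and one approximates $\log$.
Positivity keeps relative errors small, so no division network is needed.
\item The penalty measures how well a candidate follows \emph{its own} velocity.
This can be read off from a few consecutive steps of the scheme, without reference to the exact flow.
\item The penalty does not depend on the sample, so it cancels from the empirical process.
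Only the velocity fields have to be covered, and the statistical step is that of least squares regression.
\end{enumerate}
We recover all three theorems of \cite{yakovlev2026}, under the same numbers \ref{th:approx}, \ref{th:main} and \ref{th:w2}.
As by-products, we obtain a faster rate and remove the exponential dependence on $\smin^{-1}$ from the excess risk, which was left open there.
The Wasserstein bound remains exponential in $\smin^{-4}$.

\noindent
\textbf{Notation.}\quad
We write $a\lesssim b$ or $a=\cO(b)$ for an inequality up to a constant factor, $a\asymp b$ for a two-sided one, and $\tilde\cO$ when logarithms are suppressed too.
Constants, including exponents $\cO(1)$, may depend on $d$, $\beta$, $H$ and on the constants implicit in the hypotheses.
As in \cite{yakovlev2026}, the interpolant is regarded as fixed.
No constant depends on $D$, $\smin$, $\sdata$, $t_0$, $\eps$, $n$ or $\delta$, except where a rate in $n$ is quoted with $\tilde\cO$.
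The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_\infty$ is the largest absolute entry, and $\cB(0,R)$ is a Euclidean ball.
The integer $\lfloor\beta\rfloor$ is defined by $\beta-1\leq\lfloor\beta\rfloor<\beta$.

\subsection{Other Related Works}

\noindent
\textbf{Statistical theory of flows and flow maps.}\quad
The data model was used for score estimation by \cite{yp2025a}, who obtained the rate $\tilde\cO(n^{-2\beta/(2\beta+d)})$.
\cite{hao2026} prove that rate for the instantaneous velocity in linear flow matching.
Neither work estimates a flow map.
\cite{wang2026} analyze the one-step MeanFlow method, with polynomial rates whose exponent depends on the ambient dimension.

\noindent
\textbf{Origins of the ingredients.}\quad
Discretizing a mixing measure by moment matching or Gauss quadrature is classical \citep{ghosal2001, ma2024}; we apply the rule in the latent variable.
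The softmax form of the score of a finite mixture is well known \citep{gatmiry2024}, and \cite{gao2026} approximate it by ReLU--ReQU networks.
Our networks for $\exp$ and $\log$ use the exponential convergence of the trapezoidal rule \citep{trefethen2014}, in the spirit of the sums of exponentials and sigmoids in \cite{beylkin2005} and \cite{huybrechs2023}.
Smooth clipping appears in \cite{yp2025c}.
Our treatment of the penalty is what numerical analysts call a defect estimate \citep{enright1989}.
The oracle inequality follows the usual pattern for least squares \citep{gyorfi2002}, with a variance bound of the kind used in \cite{yp2025a} and \cite{yakovlev2026}.

\section{Preliminaries and notations}

\noindent
\textbf{Stochastic Interpolants.}\quad
Let $X_0\sim\cN(0,I_D)$ and $X_1\sim\sfp^*$ be independent, and put $X_t=\alpha_tX_0+\beta_tX_1$.
Throughout, $t_0\in[0,1/2]$ is a stopping parameter and $T=1-t_0$.
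The true velocity is $b^*(y,t)=\E[\dot X_t\mid X_t=y]$, and its flow solves $\partial_t\Psi_t^*(y)=b^*(\Psi^*_t(y),t)$ with $\Psi^*_0(y)=y$.
In our setting $b^*$ is continuous, and Lipschitz in $y$ uniformly in $t$ (Proposition \ref{prop:velocity}).
For such a field,
\begin{equation}
\label{eq:marginals}
\mathrm{Law}(\Psi_t^*(X_0))=\mathrm{Law}(X_t),\qquad 0\leq t\leq T,
\end{equation}
because both sides solve the same continuity equation; see \cite{albergo2025} and \cite[Section 8.1]{ambrosio2008}.

\noindent
\textbf{Self-Distillation.}\quad
An average velocity $v_{s,t}$ enters the loss only through the field $b(y,t)=v_{t,t}(y)$ and the map $\Psi_t(y)=y+t\,v_{0,t}(y)$.
We therefore write $v=(b,\Psi)$ and $v^*=(b^*,\Psi^*)$.
The loss is $\ell_{SD}(v,y)=\ell_{FM}(b,y)+\cR(v)$, where
\[
\ell_{FM}(b,y)=\int_0^T\E\big[\|b(X_t,t)-\dot X_t\|^2\,\big|\,X_1=y\big]\dd t,
\qquad
\cR(v)=\int_0^T\E\|\partial_t\Psi_t(X_0)-b(\Psi_t(X_0),t)\|^2\,\dd t.
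\]
Given independent observations $Y_1,\dots,Y_n\sim\sfp^*$ and a class $\cV$, the estimator $\widehat v=(\widehat b,\widehat\Psi)$ is any minimizer of $\sum_i\ell_{SD}(v,Y_i)$ over $\cV$.
Conditional expectation is an orthogonal projection and $\cR(v^*)=0$, so the excess risk is
\begin{equation}
\label{eq:risk}
\cE(v):=\E[\ell_{SD}(v,X_1)-\ell_{SD}(v^*,X_1)]=\int_0^T\E\|b(X_t,t)-b^*(X_t,t)\|^2\,\dd t+\cR(v).
\end{equation}

\noindent
\textbf{Neural Networks.}\quad
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $G(x)=x\Phi(x)$ be the GELU activation, applied coordinatewise.
A network of depth $L$ with widths $W=(W_0,\dots,W_L)$ maps $x_0$ to $x_L$ by
\[
x_j=G(A_jx_{j-1}-a_j)\in\R^{W_j}\quad(1\leq j<L),\qquad x_L=A_Lx_{L-1}-a_L.
\]
The class $\NN(L,W,S,B)$ consists of the networks with at most $S$ non-zero parameters, all bounded by $B\geq1$ in absolute value.
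For real $x$,
\begin{equation}
\label{eq:gelu}
G(x)-G(-x)=x,\qquad |G(x)-(x\vee0)|\leq\tfrac12,\qquad |G(x)|\leq e^x,\qquad -\tfrac14\leq G'(x)\leq\tfrac54 .
\end{equation}
The inequalities follow from $|x|\Phi(-|x|)\leq\varphi(x)$ and $|x|\varphi(x)\leq1/4$.
By the identity, layers of width $2D$ can be appended to an $\R^D$-valued network without changing its output.
Reaching depth $L$ in this way replaces $S$ by at most $2S+4DL$.
An \emph{enlargement} of an architecture is obtained by this operation and by increasing hidden widths, $S$ or $B$.
It can only add functions to the class.

\noindent
\textbf{Smoothness classes.}\quad
A map belongs to $\cH^\beta([0,1]^d,\R^D,H)$ if, for each coordinate, the partial derivatives of orders $0,\dots,\lfloor\beta\rfloor$ are bounded by $H$, and those of order $\lfloor\beta\rfloor$ are $(\beta-\lfloor\beta\rfloor)$-H\"older with constant $H$ with respect to $\|\cdot\|_\infty$.

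\section{Results}

We first recall the model, and then state the approximation, estimation and distribution bounds.
All proofs are in the appendices.

\subsection{Assumptions}

The following two assumptions are in force throughout.

\begin{As}[\citealp{yp2025a, yakovlev2026}]
\label{as:data}
We have $X_1=g^*(U)+\sdata Z$, where $U$ is uniform on $[0,1]^d$, $Z\sim\cN(0,I_D)$ is independent of $U$, and $0<\smin\leq\sdata<1$.
The map $g^*\in\cH^\beta([0,1]^d,\R^D,H)$ takes values in $\cB(0,1)$.
\end{As}

\begin{As}
\label{as:schedule}
The coefficients satisfy $\alpha_0=\beta_1=1$, $\alpha_1=\beta_0=0$, $0\leq\beta_t\leq1$ and $\sdata^2/2\leq\alpha_t^2+\beta_t^2\sdata^2\leq1$.
The function $\alpha_t$ is non-increasing, continuous on $[0,1]$ and $C^1$ on $[0,1)$.
The functions $\alpha_t^2$ and $\beta_t$ are $C^2$ on $[0,1]$.
\end{As}

Assumption \ref{as:schedule} asks for one derivative fewer than its counterpart in \cite{yakovlev2026}.
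The stopping time enters the bounds through
\[
\lambda=e\vee\sup_{0\leq t<T}|\dot\alpha_t|,
\qquad
\Lambda=1+\int_0^T\dot\alpha_t^2\,\dd t .
\]
We assume $\Lambda<\infty$, so that the loss is finite.
Monotonicity gives $\int_0^T|\dot\alpha_t|\,\dd t\leq1$, and hence $\Lambda\leq2\lambda$.

\subsection{Flow map approximation}

For $\sigma\in[\smin,1]$, set
\[
s_t(\sigma)=(\alpha_t^2+\beta_t^2\sigma^2)^{1/2},\qquad
c_1(t,\sigma)=\partial_t\log s_t(\sigma),\qquad
c_2(t,\sigma)=\dot\beta_t-\beta_tc_1(t,\sigma).
\]
For a probability measure $\nu$ on $[0,1]^d$, define the posterior mean
\[
f_\nu(y,t)=\frac{\int g^*e^{\phi_{y,t}}\,\dd\nu}{\int e^{\phi_{y,t}}\,\dd\nu},
\qquad
\phi_{y,t}(u)=\frac{\beta_t\langle y,g^*(u)\rangle-\beta_t^2\|g^*(u)\|^2/2}{s_t(\sdata)^2},
\]
and write $f^*$ for $f_\nu$ when $\nu$ is uniform.
Part (i) of the next proposition is the representation on which \cite{yakovlev2026} builds his class.

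\begin{Prop}
\label{prop:velocity}
For all $y\in\R^D$, $t\in[0,T]$, $\sigma\in[\smin,1]$, $j\in\{1,2\}$ and all $\nu$:
\begin{itemize}
\item[(i)] $b^*(y,t)=c_1(t,\sdata)y+c_2(t,\sdata)f^*(y,t)$;
\item[(ii)] $\smin^2/2\leq s_t(\sigma)^2\leq2$, \ $|c_j|\lesssim\smin^{-2}$, \ and \ $|\partial_tc_j|+|\partial_\sigma c_j|\lesssim\smin^{-4}$;
\item[(iii)] $\|f_\nu\|\leq1$, \ $\|\nabla_y f_\nu\|\leq2\smin^{-2}$, \ and \ $\|\partial_tf_\nu(y,t)\|\lesssim\smin^{-4}(1+\|y\|)$.
\end{itemize}
\end{Prop}

Fix an integer $N\geq1$, and put $h=T/N$ and $\tau_k=kh$.
Extend a sequence $x=(x_0,\dots,x_N)$ in $\R^D$ by $x_{-1}=2x_0-x_1$ and $x_{N+1}=2x_N-x_{N-1}$.
Its cubic quasi-interpolant is
\[
I(t;x)=\sum_{k=-1}^{N+1}x_kB_3(t/h-k+2),\qquad 0\leq t\leq T,
\]
where $B_p$ is the cardinal B-spline of degree $p$, supported on $[0,p+1]$.

\begin{Def}[{\citealp[Definition 3.5]{yakovlev2026}}]
\label{def:class}
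An element $v=(b,\Psi)$ of $\cV=\cV(L,W,S,B,N,R,L_f)$ is specified by $\sigma\in[\smin,1]$ and by $L_f$-Lipschitz networks $f_0,\dots,f_N\in\NN(L,W,S,B)$ from $\R^D$ to $\R^D$ such that
\[
\|f_k\|\leq C_0\sqrt D\ \text{ on }\R^D,\qquad \|\nabla f_k\|\leq C_0\smin^{-2}\ \text{ on }\cB(0,R).
\]
Put $b_k(z)=c_1(\tau_k,\sigma)z+c_2(\tau_k,\sigma)f_k(z)$ and run Heun's method from $Z_0=y$:
\[
\bar Z_{k+1}=Z_k+hb_k(Z_k),\qquad Z_{k+1}=Z_k+\tfrac h2\big(b_k(Z_k)+b_{k+1}(\bar Z_{k+1})\big).
\]
Then $b(y,t)=c_1(t,\sigma)y+c_2(t,\sigma)I(t;f_0(y),\dots,f_N(y))$ and $\Psi_t(y)=I(t;Z_0,\dots,Z_N)$.
\end{Def}

The constant $C_0$ is left implicit in the original definition; any fixed $C_0\geq6$ will do.
The next proposition contains everything we use about the splines and the size of the iterates.
Write $k\sim t$ if $0\leq k\leq N$ and $|\tau_k-t|\leq2h$.

\begin{Prop}
\label{prop:class}
(i) We have $I(0;x)=x_0$. For all $t\in[0,T]$ and $w\in\R^D$,
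\[
\|I(t;x)-w\|\leq3\max_{k\sim t}\|x_k-w\|,
\qquad
\|\partial_tI(t;x)-w\|\leq\max_{k\sim t,\,k<N}\Big\|\frac{x_{k+1}-x_k}{h}-w\Big\|.
\]
(ii) Let $N\gtrsim\smin^{-4}$. For every $v\in\cV$ and $y\in\R^D$, all the points $Z_k$, $\bar Z_k$, $\Psi_t(y)$ and $\Psi_t^*(y)$ have norm $\cO(\smin^{-3}(\sqrt D+\|y\|))$.
\end{Prop}

Both propositions are proved in Appendix \ref{app:props}.

\begin{Th}[approximation]
\label{th:approx}
Let $\eps\in(0,1]$ and $K=D\smin^{-2}\log(e/\eps)$.
There is an architecture with
\[
L=5,\qquad \|W\|_\infty\vee S\lesssim\eps^{-d}K^6,\qquad \log B\lesssim K
\]
such that, for all $N\gtrsim\smin^{-4}$, $R>0$ and $L_f\geq6\smin^{-2}$, some $\tilde v\in\cV$ satisfies
\[
\cE(\tilde v)\lesssim K^{\cO(1)}\big(\eps^{2\beta}+N^{-2}\big).
\]
\end{Th}

The proof is in Appendix \ref{app:approx}.
If $\eps^\beta\lesssim\smin^4$, the choice $N\asymp\eps^{-\beta/2}\smin^{-2}$ is admissible and gives the error $K^{\cO(1)}\eps^\beta$.
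This implies Theorem 3.6 of \cite{yakovlev2026}, with constant depth and without factors exponential in $\smin^{-1}$.

\subsection{Flow map estimation}

Part (a) below is the main theorem, with the original choice of parameters.
Part (b) is what the same proof gives after rebalancing them.

\begin{Th}[estimation]
\label{th:main}
Let $n\geq3$, $\delta\in(0,1)$, $R>0$ and $L_f\geq6\smin^{-2}$.

(a) Suppose that $n\geq\lambda$ and $(\lambda/n)^{2\beta/(5\beta+2d)}\lesssim\smin^4$, and let $N\asymp(n/\lambda)^{\beta/(5\beta+2d)}\smin^{-2}$.
The architecture of Theorem \ref{th:approx} with $\eps=(\lambda/n)^{2/(5\beta+2d)}$ satisfies
\begin{equation}
\label{eq:budget}
\begin{gathered}
L\lesssim\smin^{-2}\log(D\smin^{-2}\log n),\qquad
\log B\lesssim e^{\cO(\smin^{-2})}(D\log n)^{\cO(1)},\\
\|W\|_\infty\vee S\lesssim(n/\lambda)^{\frac{2d}{5\beta+2d}}\,e^{\cO(\smin^{-2})}(D\log n)^{\cO(1)}.
\end{gathered}
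\end{equation}
For this architecture, or any enlargement of it obeying \eqref{eq:budget}, with probability at least $1-\delta$,
\[
\cE(\widehat v)\lesssim\big(De^{\smin^{-2}}\log n\big)^{\cO(1)}\Big(\frac\lambda n\Big)^{\frac{2\beta}{5\beta+2d}}\log(4/\delta).
\]
Without enlargement, $e^{\smin^{-2}}$ can be replaced by $\smin^{-1}$.

(b) Suppose only that $n\geq\Lambda$.
Take the architecture of Theorem \ref{th:approx} with $\eps=(\Lambda/n)^{1/(3\beta+d)}$, and let $N=\lceil\smin^{-4}\eps^{-\beta}\rceil$.
Then, with probability at least $1-\delta$,
\[
\cE(\widehat v)\lesssim\big(D\smin^{-1}\log n\big)^{\cO(1)}\Big(\frac\Lambda n\Big)^{\frac{2\beta}{3\beta+d}}\log(4/\delta).
\]
\end{Th}

The proof is in Appendix \ref{app:main}.
Theorem 3.7 of \cite{yakovlev2026} asserts the bound in (a) for a suitable architecture obeying \eqref{eq:budget}, with $e^{\smin^{-4}}$ in place of $e^{\smin^{-2}}$, an extra factor $\lambda\log\lambda$, and one more lower bound on $n$.
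It uses the same $N$, together with
\begin{equation}
\label{eq:original}
L_f\asymp(\smin^{-2}D\log n)^{\cO(1)},\qquad R\asymp e^{\cO(\smin^{-2})}D\log(nD\smin^{-2}).
\end{equation}
These values are allowed here, so (a) contains that theorem.

\subsection{Distribution estimation}

The passage from the excess risk to the 2-Wasserstein distance $W_2$ is deterministic.

\begin{Th}[distribution estimation]
\label{th:w2}
Let $n\geq3$, $N\gtrsim\smin^{-4}$ and $R\geq C\smin^{-3}\sqrt{D\log n}$, where $C$ is a large enough constant.
Every $v=(b,\Psi)\in\cV$ satisfies
\[
W_2\big(\mathrm{Law}(\Psi_T(X_0)),\sfp^*\big)\lesssim e^{\cO(\smin^{-4})}\sqrt{\cE(v)+D/n}+\sqrt D\,\big(\alpha_T\vee(1-\beta_T)\big).
\]
In particular, for $v=\widehat v$ in the setting of Theorem \ref{th:main}(a), the first term is, with probability at least $1-\delta$, at most a constant times
\[
(D\log n)^{\cO(1)}e^{\cO(\smin^{-4})}(\lambda/n)^{\frac{\beta}{5\beta+2d}}\sqrt{\log(4/\delta)}.
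\]
\end{Th}

The radius in \eqref{eq:original} is large enough, so Theorem 3.8 of \cite{yakovlev2026} follows.
The proof in Appendix \ref{app:w2} is a pathwise version of his localized form of the Gr\"onwall argument of \cite{boffi2024}, and is included for completeness.

\begin{Rem}
For the linear interpolant ($\alpha_t=1-t$, $\beta_t=t$) with $t_0=0$, we have $\Lambda=2$.
For the diffusion interpolant ($\alpha_t=\sqrt{1-t^2}$, $\beta_t=t$) with $t_0=1/n$, we have $\Lambda\leq1+\log n$ and $\alpha_T\vee(1-\beta_T)\leq\sqrt{2/n}$.
In both cases, Theorems \ref{th:main}(b) and \ref{th:w2} give the $W_2$ rate $\tilde\cO(n^{-\beta/(3\beta+d)})$.
The corresponding exponents in \cite[Remark 3.9]{yakovlev2026} are $\beta/(5\beta+2d)$ and $2\beta/(17\beta+6d)$.
\end{Rem}

\section{Conclusion}

Under Assumption \ref{as:data}, self-distillation can be analyzed as least squares regression with a deterministic penalty.
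It is then enough to exhibit one good candidate, and two classical quadrature rules provide it.
Our exponent $2\beta/(3\beta+d)$ is still below the exponent $2\beta/(2\beta+d)$ known for the velocity alone, because the entropy bound pays for $N+1$ separate networks.
We do not know whether this gap is necessary for the present class, or whether the exponential factor in Theorem \ref{th:w2} can be avoided.

\appendix

\section{Proofs of supporting propositions}
\label{app:props}

\subsection{Proof of Proposition \ref{prop:velocity}}

(i) Take $\sigma=\sdata$.
The vector $V_t=X_t-\beta_tg^*(U)=\alpha_tX_0+\beta_t\sigma Z$ and its derivative are centered, jointly Gaussian and independent of $U$, with $\E V_tV_t^\top=s_t^2I_D$ and $\E\dot V_tV_t^\top=s_t\dot s_tI_D$.
Hence
\[
\E[\dot X_t\mid X_t,U]=\dot\beta_tg^*(U)+c_1V_t=c_1X_t+c_2g^*(U).
\]
By Bayes' formula, the density of $U$ given $X_t=y$ is proportional to $e^{\phi_{y,t}}$, and (i) follows.

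(ii) We have $2\geq s_t(\sigma)^2\geq(1\wedge\sigma^2/\sdata^2)\,s_t(\sdata)^2\geq\smin^2/2$.
The other bounds follow from the quotient rule applied to $c_1=\partial_t(s_t^2)/(2s_t^2)$.

(iii) The vector $f_\nu$ is the mean of $g^*$ under the probability measure proportional to $e^{\phi_{y,t}}\nu$.
With covariances taken under that measure, $\nabla_yf_\nu=\beta_ts_t(\sdata)^{-2}\operatorname{Cov}(g^*)$ and $\partial_tf_\nu=\operatorname{Cov}(g^*,\partial_t\phi_{y,t})$.
Now use $\|g^*\|\leq1$ and $|\partial_t\phi_{y,t}|\lesssim\smin^{-4}(1+\|y\|)$.
\myendproof

\subsection{Proof of Proposition \ref{prop:class}}

(i) The integer translates of $B_p$ are non-negative and sum to one, and $B_3'=B_2-B_2(\cdot-1)$ \citep{deboor2001}.
Thus both $I(t;x)$ and
\[
\partial_tI(t;x)=\sum_{k=-1}^N\frac{x_{k+1}-x_k}{h}\,B_2(t/h-k+1)
\]
are convex combinations of terms with $|kh-t|<2h$.
The index $-1$ contributes only when $t<h$, and then $0\sim t$ and $1\sim t$.
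It is handled by $\|x_{-1}-w\|\leq2\|x_0-w\|+\|x_1-w\|$ and $x_0-x_{-1}=x_1-x_0$.
The right endpoint is symmetric.
Finally, $I(0;x)=(x_{-1}+4x_0+x_1)/6=x_0$.

(ii) Put $p_k=c_1(\tau_k,\sigma)$.
Since $b_k(z)=p_kz+\cO(\sqrt D\smin^{-2})$ and $h\lesssim\smin^4$, one step of the scheme reads
\[
Z_{k+1}=(1+q_k)Z_k+\cO(h\sqrt D\smin^{-2}),\qquad q_k=\tfrac h2(p_k+p_{k+1})+\tfrac{h^2}2p_kp_{k+1}.
\]
Proposition \ref{prop:velocity}(ii) gives $q_k+q_k^2/2=\int_{\tau_k}^{\tau_{k+1}}c_1(t,\sigma)\,\dd t+\cO(h^2\smin^{-4})$.
As $(1+q)^2\leq e^{2q+q^2}$ and $c_1=\partial_t\log s_t$,
\[
\prod_{j\leq i<k}|1+q_i|\leq e^{\cO(h\smin^{-4})}\frac{s_{\tau_k}(\sigma)}{s_{\tau_j}(\sigma)}\lesssim\smin^{-1}.
\]
Unrolling the recursion bounds $Z_k$, and then $\bar Z_k$.
Part (i) with $w=0$ bounds $\Psi_t$.
For the exact flow, take $\sigma=\sdata$ and integrate $\partial_t(\Psi_t^*/s_t)=c_2f^*(\Psi_t^*,t)/s_t=\cO(\smin^{-3})$.
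\myendproof

\section{Proof of Theorem \ref{th:approx}}
\label{app:approx}

We construct the networks $f_k$ in three steps, and then bound the two terms of \eqref{eq:risk}.

\noindent
\textbf{Reduction to a finite mixture.}\quad
The smoothness of $g^*$ is used only in the following lemma, proved in Appendix \ref{app:quadrature}.

\begin{Lem}
\label{lem:quadrature}
There is a probability measure $\nu=\sum_{i=1}^m\pi_i\delta_{u_i}$ on $[0,1]^d$ with $m\lesssim\eps^{-d}$ such that, for all $y$ and $t$,
\[
\|f_\nu(y,t)-f^*(y,t)\|\lesssim\big(D\smin^{-2}(1+\|y\|)\big)^{\lfloor\beta\rfloor+2}\eps^\beta.
\]
\end{Lem}

Fix $k$.
The functions $\phi_i(z)=\phi_{z,\tau_k}(u_i)$ are affine, with $\|\nabla\phi_i\|\leq2\smin^{-2}$.
Put $\gamma_{i0}=1$ and $\gamma_{il}=2+g_l^*(u_i)\in[1,3]$ for $1\leq l\leq D$.
The $l$-th coordinate of $f_\nu(z,\tau_k)$ is then
\begin{equation}
\label{eq:explog}
\exp\big(\log J_l(z)-\log J_0(z)\big)-2,\qquad J_l(z)=\sum_{i=1}^m\pi_i\gamma_{il}\exp(\phi_i(z)).
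\end{equation}

\noindent
\textbf{A network for the finite mixture.}\quad
Each nonlinearity in \eqref{eq:explog} costs one hidden layer, as shown in Appendix \ref{app:explog}.

\begin{Lem}
\label{lem:explog}
For every integer $M\geq1$, there are GELU networks $\Exp,\Log:\R\to\R$ with one hidden layer of $4M^2+1$ neurons and parameters bounded by $e^{\cO(M)}$ such that, with $\rho=e^{-M/3}$,
\begin{align*}
\Exp(x)&=(1+\cO(\rho))e^x, & \Exp'(x)&=(1+\cO(\rho))e^x, && |x|\leq M,\\
\Log(x)&=\log x+\cO(\rho), & \Log'(x)&=(1+\cO(\rho))/x, && e^{-M}\leq x\leq e^M.
\end{align*}
\end{Lem}

Let $r=\beta\log(1/\eps)$, $\cK=[-r-1,r+1]^D$ and $M=\lceil CK\rceil$ for a large constant $C$.
Then $|\phi_i|\leq M-2$ on $\cK$.
Replace every $\exp$ and $\log$ in \eqref{eq:explog} by $\Exp$ and $\Log$.
Denote the resulting sums by $\tilde J_l$ and the resulting $\R^D$-valued map by $F_k$.
All terms of $J_l$ are positive, so on $\cK$ we have
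\[
\tilde J_l=(1+\cO(\rho))J_l,\qquad
\|\nabla\tilde J_l-\nabla J_l\|\lesssim\rho\smin^{-2}J_l,\qquad
\|\nabla J_l\|\leq2\smin^{-2}J_l.
\]
In particular $e^{-M}\leq\tilde J_l\leq e^M$.
By the chain rule, $\Log(\tilde J_l)$ differs from $\log J_l$ by $\cO(\rho)$ in value and by $\cO(\rho\smin^{-2})$ in gradient.
The function $\log J_l-\log J_0$ takes values in $[0,\log3]$ and has gradient of norm at most $4\smin^{-2}$, so the outer $\Exp$ preserves both error bounds.
Passing from coordinates to vectors costs a factor $\sqrt D$, and $\sqrt D\rho/\eps^\beta$ is as small as we like when $C$ is large.
Therefore
\begin{equation}
\label{eq:Fk}
\|F_k-f_\nu(\cdot,\tau_k)\|\leq\eps^\beta,\qquad\|\nabla F_k-\nabla f_\nu(\cdot,\tau_k)\|\leq\smin^{-2}\qquad\text{on }\cK.
\end{equation}

\noindent
\textbf{Clipping the input.}\quad
Let $\chi(x)=G(x+r)-G(x-r)-r$, applied coordinatewise.
By \eqref{eq:gelu},
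\begin{equation}
\label{eq:clip}
|\chi|\leq r+1,\qquad|\chi'|\leq2,\qquad|\chi(x)-x|=|G(-x-r)-G(x-r)|\leq2e^{|x|}\eps^\beta.
\end{equation}
Define $f_k=F_k\circ\chi$.
Since $\chi$ maps $\R^D$ into $\cK$, \eqref{eq:Fk} and Proposition \ref{prop:velocity}(iii) give $\|f_k\|\leq2$ and $\|\nabla f_k\|\leq6\smin^{-2}$ on all of $\R^D$.

After consecutive affine maps are merged, $f_k$ has four hidden layers.
Their widths are $2D$, $mp$, $(D+1)p$ and $Dp$, where $p=4M^2+1$.
Even if fully connected, the network has $\cO(mD^2M^4)=\cO(\eps^{-d}K^6)$ parameters, each bounded by $e^{\cO(K)}$.
Thus $f_0,\dots,f_N$ and $\sigma=\sdata$ define a candidate $\tilde v=(b,\Psi)\in\cV$ with the stated architecture, whatever the value of $R$.

\noindent
\textbf{The flow matching term.}\quad
We compare with the field $b^\circ(z,t)=c_1(t,\sdata)z+c_2(t,\sdata)f^*(\chi(z),t)$.
Since $\|\chi(z)\|\lesssim K$, Proposition \ref{prop:velocity} gives
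\begin{equation}
\label{eq:lip}
\|b^\circ(z,t)-b^\circ(z',t')\|\lesssim K^{\cO(1)}\big(\|z-z'\|+(1+\|z\|)|t-t'|\big).
\end{equation}
By \eqref{eq:Fk}, Lemma \ref{lem:quadrature} and the bound on $\partial_tf^*$, we have $\|f_k(z)-f^*(\chi(z),t)\|\lesssim K^{\cO(1)}(\eps^\beta+h)$ whenever $k\sim t$.
Proposition \ref{prop:class}(i) with $w=f^*(\chi(z),t)$ then yields, for all $z$, $k$ and $t$,
\begin{equation}
\label{eq:close}
\|b_k(z)-b^\circ(z,\tau_k)\|+\|b(z,t)-b^\circ(z,t)\|\lesssim K^{\cO(1)}(\eps^\beta+h).
\end{equation}
Moreover, $\|b^\circ(z,t)-b^*(z,t)\|\lesssim\smin^{-4}\|\chi(z)-z\|$.
Each coordinate of $X_t$ is a variable bounded by one plus a centered Gaussian of variance at most one, so \eqref{eq:clip} gives $\E\|\chi(X_t)-X_t\|^2\lesssim D\eps^{2\beta}$.
Hence the first term of \eqref{eq:risk} is at most a constant times $K^{\cO(1)}(\eps^\beta+h)^2$.

\noindent
\textbf{The consistency penalty.}\quad
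Fix $y$ and $t$, and write $\omega$ for any quantity of the form $K^{\cO(1)}(1+\|y\|)$.
By Proposition \ref{prop:class}(ii), the iterates and the velocities evaluated at them have norm $\cO(\omega)$.
Consequently,
\[
\|Z_{j+1}-Z_j\|+\|\bar Z_{j+1}-Z_j\|\lesssim\omega h,\qquad 0\leq j<N.
\]
Let $k\sim t$ with $k<N$.
Any $j\sim t$ satisfies $|j-k|\leq4$, so Proposition \ref{prop:class}(i) with $w=Z_k$ shows that $Z_k$ and $\bar Z_{k+1}$ lie within $\cO(\omega h)$ of $\Psi_t(y)$.
By \eqref{eq:lip} and \eqref{eq:close}, both $b_k(Z_k)$ and $b_{k+1}(\bar Z_{k+1})$ then lie within $\cO(\omega(\eps^\beta+h))$ of $b(\Psi_t(y),t)$.
So does their average, which is $(Z_{k+1}-Z_k)/h$.
The derivative bound in Proposition \ref{prop:class}(i), with $w=b(\Psi_t(y),t)$, now gives
\[
\|\partial_t\Psi_t(y)-b(\Psi_t(y),t)\|\lesssim K^{\cO(1)}(1+\|y\|)(\eps^\beta+h).
\]
Squaring and integrating with $y=X_0$, we obtain $\cR(\tilde v)\lesssim K^{\cO(1)}(\eps^\beta+h)^2$.
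Since $h\leq1/N$, the theorem follows.
\myendproof

\subsection{Proof of Lemma \ref{lem:quadrature}}
\label{app:quadrature}

Let $q=\lfloor\beta\rfloor$, and split $[0,1]^d$ into $\lceil1/\eps\rceil^d$ equal cubes $Q$.
On each cube, take the tensor Gauss--Legendre rule with $(q+1)^d$ nodes.
Its nodes are interior, its weights are positive, and it integrates polynomials of degree at most $q$ exactly.
Let $\nu$ be the sum of these rules.

Fix $y$ and $t$, and abbreviate $\phi=\phi_{y,t}$ and $f^*=f^*(y,t)$.
By the Leibniz rule, $\phi\in\cH^\beta([0,1]^d,\R,A)$ for some $A\geq1$ with $A\asymp D\smin^{-2}(1+\|y\|)$.
If $A\eps^{\beta\wedge1}>1$, then $A^{q+1}\eps^\beta\geq(A\eps^{\beta\wedge1})^{\beta\vee1}>1$, and the trivial bound $\|f_\nu-f^*\|\leq2$ suffices.
Otherwise, $\phi$ varies by at most $d$ on each cube $Q$.
Let $u_Q$ be the center of $Q$, and consider on $Q$ the function
\[
\Theta(u)=(g^*(u)-f^*)\,e^{\phi(u)-\phi(u_Q)}.
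\]
A derivative of order $q$ of the coordinate $\Theta_l$ is a sum of $\cO(1)$ products.
Each product consists of the exponential, a derivative of $g_l^*-f_l^*$, and at most $q$ derivatives of $\phi$, all derivatives having order at most $q$.
On $Q$, these factors are bounded by $\cO(1)$, $\cO(1)$ and $A$ respectively, and their $(\beta-q)$-H\"older constants are $\cO(A)$, $\cO(1)$ and $\cO(A)$.
The product therefore has H\"older constant $\cO(A^{q+1})$, and $\Theta_l$ is within $\cO(A^{q+1}\eps^\beta)$ of its Taylor polynomial of degree $q$.
The rule is exact on this polynomial, so
\[
\Big\|\int_Q(g^*-f^*)e^\phi\,(\dd\nu-\dd u)\Big\|
\lesssim\sqrt DA^{q+1}\eps^\beta e^{\phi(u_Q)}\nu(Q)
\lesssim\sqrt DA^{q+1}\eps^\beta\int_Qe^\phi\,\dd\nu.
\]
Sum over $Q$, use $\int(g^*-f^*)e^\phi\,\dd u=0$, and divide by $\int e^\phi\,\dd\nu$.
\myendproof

\subsection{Proof of Lemma \ref{lem:explog}}
\label{app:explog}

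\noindent
\textbf{The trapezoidal rule.}\quad
Call an entire function $\psi$ \emph{admissible} if $|\psi(z)|\lesssim e^{-|\Re z|/2}$ on the strip $|\Im z|\leq1/2$.
For such $\psi$,
\begin{equation}
\label{eq:trap}
\cT\psi(x):=\frac1M\sum_{|j|\leq2M^2}\psi(x-j/M)=\int_\R\psi+\cO(e^{-M/2}),\qquad-M\leq x\leq M.
\end{equation}
Indeed, the terms with $|j|>2M^2$ would contribute $\cO(e^{-M/2})$.
By Poisson summation, the full sum equals $\sum_{k\in\Z}\widehat\psi(2\pi kM)e^{2\pi\mathrm ikMx}$, where $\widehat\psi(\xi)=\int\psi(u)e^{-\mathrm i\xi u}\,\dd u$.
Shifting the contour gives $|\widehat\psi(\xi)|\lesssim e^{-|\xi|/2}$, so the terms with $k\neq0$ contribute $\cO(e^{-\pi M})$.

\noindent
\textbf{Two kernels.}\quad
Let $\psi_1(z)=e^{-z}G(2z)$ and $\psi_2(z)=e^zG'(-1-e^z)$.
For $\Re w\geq0$, the formula $\Phi(-w)=\int_0^\infty\varphi(w+s)\,\dd s$ gives $|\Phi(-w)|\leq\frac12e^{-\Re(w^2)/2}$, and hence
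\[
|G(-w)|+|G'(-w)|\leq(1+|w|)e^{-\Re(w^2)/2}.
\]
Thus $\psi_1$ and $\psi_1'$ have Gaussian decay in the left half of the strip.
In the right half they are $\cO((1+|z|)e^{-\Re z})$, because $G(w)=w+G(-w)$.
For $z$ in the strip, $w=1+e^z$ satisfies $|\arg w|\leq1/2$ and $|w|\geq|e^z|$.
Hence $\Re(w^2)\geq|w|^2/2$ and $|\psi_2(z)|\leq|e^z|(1+|w|)e^{-|w|^2/4}\lesssim e^{-|\Re z|}$.
So $\psi_1$, $\psi_1'$ and $\psi_2$ are admissible.
Their integrals are
\[
\kappa_1=\int_\R\psi_1=\tfrac32e^{1/8},\qquad\int_\R\psi_1'=0,\qquad\kappa_2=\int_\R\psi_2=G(-1)\neq0.
\]
The first is found by differentiating $\int\Phi(u)e^{-\theta u}\,\dd u=\theta^{-1}e^{\theta^2/2}$ at $\theta=1/2$.

\noindent
\textbf{The networks.}\quad
Define
\[
\Exp(x)=\frac1{\kappa_1M}\sum_{|j|\leq2M^2}e^{j/M}G(2x-2j/M),
\qquad
\Log(x)=c-\frac1{\kappa_2M}\sum_{|j|\leq2M^2}G(-1-e^{-j/M}x),
\]
where $c=\cO(M)$ is chosen so that $\Log(1)=0$.
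Then
\[
e^{-x}\Exp(x)=\frac{\cT\psi_1(x)}{\kappa_1},\qquad
e^{-x}\Exp'(x)=\frac{\cT(\psi_1+\psi_1')(x)}{\kappa_1},\qquad
e^x\Log'(e^x)=\frac{\cT\psi_2(x)}{\kappa_2}.
\]
By \eqref{eq:trap}, all three equal $1+\cO(e^{-M/2})$ on $[-M,M]$.
Integrating the last one from $0$ gives $\Log(e^x)=x+\cO(Me^{-M/2})=x+\cO(\rho)$.
\myendproof

\section{Proof of Theorem \ref{th:main}}
\label{app:main}

The statistical part of the argument is the following inequality, proved in Appendix \ref{app:oracle}.

\begin{Lem}[oracle inequality]
\label{lem:oracle}
For any class $\cV$ as in Definition \ref{def:class} and any $n\geq3$, with probability at least $1-\delta$,
\[
\cE(\widehat v)-3\inf_{v\in\cV}\cE(v)\lesssim\frac{D\Lambda\log n}{\smin^4\,n}\Big(NSL\log\frac{nB\|W\|_\infty}{\smin}+\log\frac4\delta\Big).
\]
\end{Lem}

In both parts of the theorem, $\eps\leq1$, $K\lesssim D\smin^{-2}\log n$ and $N\gtrsim\smin^{-4}$.
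In (a), the last property holds because $N\asymp\eps^{-\beta/2}\smin^{-2}$ and $\eps^\beta\lesssim\smin^4$.
So Theorem \ref{th:approx} applies, and in (a) its architecture satisfies \eqref{eq:budget}.
Combining it with Lemma \ref{lem:oracle}, we get
\[
\cE(\widehat v)\lesssim(D\smin^{-1}\log n)^{\cO(1)}\Big(\eps^{2\beta}+\frac1{N^2}+\frac{\Lambda N\eps^{-d}}n\Big)\log(4/\delta).
\]
An enlargement obeying \eqref{eq:budget} still contains $\tilde v$, and costs at most a factor $e^{\cO(\smin^{-2})}(D\log n)^{\cO(1)}$.

In (a), we have $\Lambda/n\leq2\lambda/n=2\eps^{d+5\beta/2}$, so the bracket is $\cO(\smin^{-2}\eps^\beta)$.
In (b), we have $\Lambda/n=\eps^{d+3\beta}$, so it is $\cO(\smin^{-4}\eps^{2\beta})$.
These are the stated bounds.
\myendproof

\subsection{Proof of Lemma \ref{lem:oracle}}
\label{app:oracle}

Let $P$ and $P_n$ denote averages with respect to $\sfp^*$ and the sample.

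\noindent
\textbf{A single candidate.}\quad
Put $\zeta(y)=(D+\|y\|^2)/(16D)$.
Since $\|X_1\|^2\leq2+2\|Z\|^2$, we have $Pe^\zeta\leq2$.
The field $b^*$ and all fields in the class are $\cO(\smin^{-2}(\sqrt D+\|z\|))$ at the point $z$.
Hence they satisfy $\ell_{FM}(b,y)\leq\kappa\zeta(y)$ with a common $\kappa\asymp D\Lambda\smin^{-4}$.
Write $\|b\|_y^2=\int_0^T\E\|b(\alpha_tX_0+\beta_ty,t)\|^2\,\dd t$.
The square root of $\ell_{FM}$ is an $L^2$ distance, so the triangle inequality gives, for any two of these fields,
\begin{equation}
\label{eq:lossdiff}
|\ell_{FM}(b,y)-\ell_{FM}(b',y)|\leq2\sqrt{\kappa\zeta(y)}\,\|b-b'\|_y.
\end{equation}
For $v=(b,\Psi)$, let $\xi_v=(\ell_{FM}(b,\cdot)-\ell_{FM}(b^*,\cdot))/\kappa$.
Then $|\xi_v|\leq\zeta$, and $\kappa P\xi_v=\E\|b-b^*\|_{X_1}^2$ by \eqref{eq:risk}.
Thus \eqref{eq:lossdiff} implies $P[\xi_v^2\mathbf 1_{\zeta\leq u}]\leq4uP\xi_v$ for every $u>0$.

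Take $u=2\log n$ and $\theta=1/(8u)$.
The quantity $e^{\pm\theta\xi_v}-1\mp\theta\xi_v$ is at most $\theta^2\xi_v^2$ where $\zeta\leq u$, and at most $e^{\zeta/2}\leq e^\zeta/n$ elsewhere.
Therefore
\[
Pe^{\pm\theta\xi_v}\leq\exp\big(\pm\theta P\xi_v+\tfrac\theta2P\xi_v+\tfrac2n\big).
\]
By independence and Markov's inequality, for every $x>0$, with probability at least $1-2e^{-x}$,
\begin{equation}
\label{eq:single}
|(P_n-P)\xi_v|\leq\tfrac12P\xi_v+\frac{16(2+x)\log n}{n}.
\end{equation}

\noindent
\textbf{A net for the velocity fields.}\quad
Let $w=\|W\|_\infty\geq D$.
Consider two networks in $\NN(L,W,S,B)$ whose parameters differ by at most $\eta$, and let $x_j$, $x_j'$ be their layer outputs at the input $z$.
Since $G(0)=0$ and $|G'|\leq2$, induction on $j$ gives
\[
1+\|x_j\|_\infty\leq(3Bw)^j(1+\|z\|),\qquad\|x_j-x_j'\|_\infty\leq j(3Bw)^j\eta\,(1+\|z\|).
\]
Suppose that all parameters of $v,v'\in\cV$, including $\sigma$, differ by at most $\eta$.
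By Propositions \ref{prop:velocity}(ii) and \ref{prop:class}(i), their fields differ by $\cO(\sqrt D\smin^{-4}L(3Bw)^L\eta\,(1+\|z\|))$.
This is at most $(1+\|z\|)/n$ for some $\eta\in(0,1)$ with $\log(1/\eta)\lesssim L\log(nBw/\smin)$.
In that case \eqref{eq:lossdiff} gives $|\xi_v-\xi_{v'}|\lesssim\zeta/n$.

Round all parameters toward zero to multiples of $\eta$, and keep one element of $\cV$ for each outcome that occurs.
A network has at most $2Lw^2$ parameters, at most $S$ of them non-zero, so it has at most $(2Lw^2(2B/\eta+1))^S$ outcomes.
There are $N+1$ networks, and $\sigma$ has at most $1+1/\eta$ outcomes.
We obtain a set $\cV_0\subseteq\cV$ with
\[
\log|\cV_0|\lesssim NSL\log(nBw/\smin)
\]
such that every $v\in\cV$ has some $v'\in\cV_0$ with $|\xi_v-\xi_{v'}|\lesssim\zeta/n$.

\noindent
\textbf{The penalty cancels.}\quad
Apply \eqref{eq:single} to each element of $\cV_0$ with $x=\log(4|\cV_0|/\delta)$.
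By Jensen's inequality $\E e^{P_n\zeta}\leq2$, so $P_n\zeta\leq\log(4/\delta)$ with probability at least $1-\delta/2$.
Also $P\zeta\leq1$.
Hence, with probability at least $1-\delta$,
\[
\kappa|(P_n-P)\xi_v|\leq\tfrac\kappa2P\xi_v+\Gamma\quad\text{for all }v\in\cV,
\qquad\text{where }\ \Gamma\asymp\frac{\kappa\log n}n\log\frac{4|\cV_0|}\delta.
\]
The excess risk is $\cE(v)=\kappa P\xi_v+\cR(v)$, and $\widehat v$ minimizes $\cE_n(v)=\kappa P_n\xi_v+\cR(v)$.
The same non-negative number $\cR(v)$ appears in both, so $|\cE_n-\cE|\leq\cE/2+\Gamma$ on $\cV$.
For every $v\in\cV$, it follows that
\[
\cE(\widehat v)\leq2\cE_n(\widehat v)+2\Gamma\leq2\cE_n(v)+2\Gamma\leq3\cE(v)+4\Gamma.
\]
This proves the lemma.
\myendproof

\section{Proof of Theorem \ref{th:w2}}
\label{app:w2}

Evaluate $\Psi_t$ and $\Psi_t^*$ at $X_0$, and let $\Omega=\{\|X_0\|^2\leq8D\log n\}$.
Since $\E e^{\|X_0\|^2/(4D)}\leq2$, the complement of $\Omega$ has probability at most $2n^{-2}$.
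Proposition \ref{prop:class}(ii) and the Cauchy--Schwarz inequality give
\[
\E\big[\|\Psi_T-\Psi_T^*\|^2\mathbf 1_{\Omega^c}\big]\lesssim\smin^{-6}D/n.
\]
On $\Omega$, the same proposition keeps both trajectories in $\cB(0,R)$.
On that ball, $b(\cdot,t)$ is $\cO(\smin^{-4})$-Lipschitz, by Definition \ref{def:class}, the linearity of $I$ and Proposition \ref{prop:class}(i).
Therefore, on $\Omega$,
\[
\|\partial_t(\Psi_t-\Psi_t^*)\|\leq\cO(\smin^{-4})\|\Psi_t-\Psi_t^*\|+\|\partial_t\Psi_t-b(\Psi_t,t)\|+\|b(\Psi_t^*,t)-b^*(\Psi_t^*,t)\|.
\]
Both trajectories start at $X_0$.
Apply Gr\"onwall's inequality, square, and take expectations.
By \eqref{eq:marginals} and \eqref{eq:risk}, we get
\[
\E\big[\|\Psi_T-\Psi_T^*\|^2\mathbf 1_\Omega\big]\lesssim e^{\cO(\smin^{-4})}\cE(v).
\]
The two expectations together bound $W_2^2(\mathrm{Law}(\Psi_T),\mathrm{Law}(X_T))$.
Finally,
\[
W_2(\mathrm{Law}(X_T),\sfp^*)\leq\big(\E\|\alpha_TX_0-(1-\beta_T)X_1\|^2\big)^{1/2}\lesssim\sqrt D\,\big(\alpha_T\vee(1-\beta_T)\big),
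\]
and the triangle inequality proves the first claim.
The second follows by inserting Theorem \ref{th:main}(a).
\myendproof

\end{document}
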